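# Viscosity Iteration for Split Variational Inclusion and Fixed Point Problems with Condensing Maps in Place of Contractions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Che and Li proved that a hybrid steepest descent iteration for a consistent split variational inclusion and fixed point problem in Hilbert spaces converges strongly when its viscosity term is a suitably scaled contraction. We keep their iteration and step sizes, but require only that the scaled viscosity term be continuous, condensing and of controlled linear growth. The selection operator may then be nonmonotone. We prove that the iterates are relatively compact and, in a rotating frame, follow an averaged projected dynamical system. This yields a necessary and sufficient condition for strong convergence to a given point under all errors of smaller order than the step size. If the nonexpansive mapping is averaged and the selection operator is the gradient of a possibly nonconvex function with countably many constrained stationary points, the iterates converge strongly to one of them. In separable spaces, for a $C^1$ viscosity term with a uniform condensing bound, countability holds for almost every linear perturbation.**

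***Index Terms*—Split variational inclusion problem, Nonexpansive mapping, Condensing mapping, Nonmonotone variational inequality, Averaging**

## I. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i$ be maximal monotone on $H_i$. The split variational inclusion problem, a case of Moudafi's split monotone inclusion [1], asks for $x\in H_1$ with
$$0\in B_1x,\qquad 0\in B_2(Ax).\tag{1}$$
Write $\Gamma$ for its solution set. For $\lambda,\tau>0$ put
$$J_i=(I+\lambda B_i)^{-1},\qquad G=I+\tau A^*(J_2-I)A.$$

In 2012, Byrne et al. [2] solved (1) by iterating $J_1G$. In 2014, Kazmi and Rizvi [3] added a nonexpansive mapping $S$ and approximated a point of $\Omega=\Gamma\cap\operatorname{Fix}S$ by
$$x_{n+1}=a_nf(x_n)+(1-a_n)SJ_1Gx_n.$$
Sitthithakerngkiet et al. [4] brought in a strongly positive operator $D$. In 2017, Che and Li [5] studied
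$$y_n=J_1\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big),\qquad x_{n+1}=J_1Gy_n.\tag{2}$$
Their Theorem 3.1 assumes that $\Omega\ne\emptyset$, that $\tau\|A\|^2<1$, that $D$ has coefficient $\bar\gamma$, and that $f$ is a $\beta$-contraction with $0<\xi<\bar\gamma/\beta$. Under Wittmann's conditions [6] on $\{a_n\}$, it gives strong convergence to the unique solution of
$$z\in\Omega,\qquad \langle Fz,x-z\rangle\ge0\quad(x\in\Omega),\qquad\text{where }F=D-\xi f.\tag{3}$$

We replace the contraction hypothesis by the following two conditions, in which $\chi$ is the Hausdorff measure of noncompactness.

**(F1)** $f:H_1\to H_1$ is continuous, and $\xi\|f(x)\|\le\theta\|x\|+c_0$ for some $0\le\theta<\bar\gamma$ and $c_0\ge0$.

**(F2)** $\xi\chi(f(Y))<\bar\gamma\chi(Y)$ for every bounded $Y$ with $\chi(Y)>0$.

Thus any continuous map with relatively compact range, however large or steep, may be added to the contraction of [5]. In finite dimensions (F2) is vacuous. Under (F1), (F2) and the other hypotheses of [5], we prove the following.

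1. The iterates are relatively compact. When errors $o(a_n)$ are allowed, their possible asymptotic behaviors are exactly those of the rotated pseudotrajectories of an explicit differential inclusion (Theorem 3.1).
2. The iterates converge strongly to $z$ for all initial points and all such errors if and only if $z\in\Omega$ and the constant $z$ is the only relatively compact entire solution of that inclusion (Theorem 3.2). The theorem of [5] is a special case.
3. If $S$ is averaged, $F$ is a gradient and (3) has countably many solutions, the iterates converge strongly to one of them. Countability holds for almost every constant perturbation of $F$ if $H_1$ is separable, $f$ is $C^1$ and (F2) holds with a uniform constant (Theorem 4.1).

In the classical extensions of viscosity approximation, such as those of Yamada [7] and Suzuki [8], the selection operator is strictly monotone. The recent Hilbert space theory in [9] assumes that it is monotone. Two finite-dimensional works go beyond monotonicity. Iiduka [10] assumes that a residual of the generated sequence is of smaller order than the step size. Samadi and Yousefian [11] treat nonconvex objectives with an inner loop, under weak sharpness. We need no assumption on the generated sequence, no inner loop and no error bound.

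Comparison with a limiting flow is the ODE method of stochastic approximation. We take the notion of a pseudotrajectory and the associated Lyapunov arguments from Benaïm and Hirsch [12], [13]. The closest results of this kind that we know are those of Mathkar and Borkar [14] and Shah and Borkar [15], where the space is finite-dimensional and the fast iteration converges. Here the powers of $S$ need not converge even weakly, and no constraint is assumed compact. The main new tool is Lemma 3.3, a version of Wittmann's theorem with an anchor that moves arbitrarily in a compact set.

## II. Preliminaries

The following assumptions stand throughout. The mapping $S:H_1\to H_1$ is nonexpansive, $\Omega\neq\emptyset$, $\xi>0$ and $\tau\|A\|^2<2$. The operator $D:H_1\to H_1$ is Lipschitz and $\bar\gamma$-strongly monotone, and need not be linear. The map $f$ satisfies (F1) and (F2). The steps $a_n\in(0,1)$ satisfy

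(i) $a_n\to0$;

(ii) $\sum a_n=\infty$;

(iii) $\sum|a_{n+1}-a_n|<\infty$ or $a_{n+1}/a_n\to1$.

Translating $H_1$ by a point $p\in\Omega$ and $H_2$ by $Ap$ preserves these assumptions. **We therefore assume $0\in\Omega$.**

Put $t_n=\sum_{i<n}a_i$, and let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$. Either alternative in (iii) gives
$$\lim_{s\to\infty}\sum_{n=n(s)}^{n(s+L)}|a_{n+1}-a_n|=0\qquad(L>0).\tag{4}$$

For a bounded set $Y$, $\chi(Y)$ is the infimum of the $r$ such that finitely many balls of radius $r$ cover $Y$. It vanishes exactly on relatively compact sets and is subadditive under sums of sets. An $L$-Lipschitz map of $H_1$ multiplies it by at most $L$. Its value on a sequence is unchanged if we delete finitely many terms or add a null sequence.

**Lemma 2.1** The map $V=J_1GJ_1$ is nonexpansive and is the identity on $\Gamma$. If $\|Vx\|=\|x\|$, then $x\in\Gamma$.

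Proof. Firm nonexpansiveness of $J_1$ and $I-J_2$ gives $\|J_1x\|^2\le\|x\|^2-\|x-J_1x\|^2$ and
$$\|Gx-Gy\|^2\le\|x-y\|^2-\tau(2-\tau\|A\|^2)\|(I-J_2)Ax-(I-J_2)Ay\|^2.$$
Each factor of $V$ is thus nonexpansive and fixes $\Gamma\ni0$ pointwise. If $\|Vx\|=\|x\|$, no factor decreases the norm. Hence $J_1x=x$, and then $J_2Ax=Ax$. ∎

Let $K\subset H_1$ be closed and convex, with normal cone $N_K$, and let $v:\mathbb R\to H_1$ be bounded and measurable. As in [16], a continuous $\zeta:\mathbb R\to K$ is a *solution* of $\dot\zeta\in v-N_K(\zeta)$ if
$$\|\zeta(t)-k\|^2-\|\zeta(s)-k\|^2\le2\int_s^t\langle v,\zeta-k\rangle\,dr\qquad(s<t,\ k\in K).\tag{5}$$

**Lemma 2.2** A solution is Lipschitz, and at almost every time
$$\langle v-\dot\zeta,k-\zeta\rangle\le0\quad(k\in K),\qquad\langle v,\dot\zeta\rangle=\|\dot\zeta\|^2.\tag{6}$$

Proof. Let $m=\max_{[s,t]}\|\zeta-\zeta(s)\|$. Taking $k=\zeta(s)$ in (5) gives $m^2\le2\|v\|_\infty(t-s)m$. So $\zeta$ is Lipschitz and almost everywhere differentiable. Differentiating (5) at a point of differentiability that is a Lebesgue point of $v$ gives the inequality. Taking $k=\zeta(t\pm h)$ in it, dividing by $h$ and letting $h\downarrow0$ gives the equality. ∎

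We also use the unique ergodicity of minimal rotations of compact groups, in the following form.

**Lemma 2.3** [17] Let $U$ be a surjective linear isometry of a Hilbert space all of whose orbits $\{U^nx:n\in\mathbb Z\}$ are relatively compact. The closure $\mathcal G$ of $\{U^n:n\in\mathbb Z\}$ in the strong operator topology is a compact group. For every continuous Hilbert-space-valued function $\Psi$ on $\mathcal G$, the means $N^{-1}\sum_{n=l}^{l+N-1}\Psi(U^n)$ converge to the Haar integral of $\Psi$, uniformly in $l$.

## III. Main Results

We first construct the limiting system and prove three lemmas on limits of iterations. The algorithm and its analysis follow.

Put $T=SV$, so that $T$ is nonexpansive and $T0=0$. Let $K$ be the set of *almost periodic points* of $T$: those $x$ for which $\{T^nx\}_{n\ge0}$ is relatively compact and has $x$ as a cluster point. Let $E$ be the closed linear span of $K$, and let $P$ be the orthogonal projection onto $E$. The first lemma is of classical type; compare Dafermos and Slemrod [18].

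**Lemma 3.1** The set $K$ is closed and convex, and $\Omega\subset K\subset\Gamma$. There is a surjective linear isometry $U$ of $E$ such that $U=T=S$ on $K$, $UK=K$ and $K\cap\operatorname{Fix}U=\Omega$. For compact $Y\subset E$, the set $\bigcup_{n\in\mathbb Z}U^nY$ is relatively compact.

Proof. Clearly $\Omega\subset K$ and $TK\subset K$. The orbit of a point of $\overline K$ is uniformly approximated by orbits of points of $K$, so $K$ is closed.

Let $x\in K$. The quantity $\|T^{n+m}x-T^nx\|$ is nonincreasing in $n$ and tends to $\|T^mx-x\|$ along a subsequence. It is therefore constant. Given $x,y\in K$, choose $n_i$ such that $T^{n_i}x$ and $T^{n_i}y$ converge and $m_i=n_{i+1}-n_i\to\infty$. Then $T^{m_i}x\to x$ and $T^{m_i}y\to y$. Hence $\|T^nx-T^ny\|=\|x-y\|$ for all $n$.

By nonexpansiveness and strict convexity, each $T^n$ is affine on the segment $[x,y]$. Thus $K$ is convex. A cluster point of $T^{m_i-1}x$ lies in $K$ and is mapped to $x$, so $TK=K$. Since $T0=0$, the map $T$ preserves inner products on $K$. It extends to a surjective linear isometry $U$ of $E$.

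For $x\in K$ we have $U^{-n}x=\lim_iT^{m_i-n}x$, so the two-sided orbit of $x$ is relatively compact. Linearity and approximation extend this to points of $E$, and then to compact subsets of $E$.

Finally, for $x\in K$ we have $\|x\|=\|SVx\|\le\|Vx\|\le\|x\|$. By Lemma 2.1, $x\in\Gamma$ and $Tx=Sx$. This also gives $K\cap\operatorname{Fix}U=\Omega$. ∎

**Remark 3.1** Thus $K$ consists of the almost periodic points of $S$ whose orbits lie in $\Gamma$. Suppose that $S$ is *averaged*, that is, $S=(1-\alpha)I+\alpha S_0$ with $S_0$ nonexpansive and $0<\alpha<1$. Then $\|Sx\|=\|x\|$ forces $Sx=x$. In that case $K=\Omega$ and $U=I$.

For $x\in E$ define
$$\Phi_n(x)=U^{-n}P\big(DU^nx-\xi f(U^{n-1}x)\big),\qquad \bar F(x)=\lim_{N\to\infty}\frac1N\sum_{n=l}^{l+N-1}\Phi_n(x).\tag{7}$$
By Lemma 2.3, the limit exists uniformly in $l$ and does not depend on $l$. By Lemma 3.1, the maps $\Phi_n$ are uniformly bounded and equicontinuous on each compact set. Hence $\bar F$ is continuous. The limiting system is
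$$\dot\zeta\in-\bar F(\zeta)-N_K(\zeta).\tag{8}$$
When $K=\Omega$, it is equivalent to $\dot\zeta\in-F\zeta-N_\Omega(\zeta)$.

A *trajectory* is a solution of (8) on all of $\mathbb R$ with relatively compact range. A *pseudotrajectory* is a function $\eta:[0,\infty)\to E$ with relatively compact range and the following property: every sequence $s_j\to\infty$ has a subsequence along which $\eta(s_j+\cdot)$ converges to a trajectory, locally uniformly on $\mathbb R$.

The next lemma uses the test-point device of Baillon's ergodic theorem [19].

**Lemma 3.2** Suppose $\|q_n\|\le R$ and $\|q_{n+1}-Tq_n\|=O(a_n)$. Every sequence $s_j\to\infty$ has a subsequence such that, for almost every $t\in\mathbb R$, there are $k_j\in K$ with $q_{n(s_j+t)}-k_j\rightharpoonup0$.

Proof. Let $B$ be the closed ball of radius $R$ about $0$ in the closed span of $\{q_n\}$. Its weak topology is compact and is given by a metric $d$. Its weak and norm Borel sets coincide, and $K\cap B$ is weakly closed. It suffices to prove that
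$$\int_{-L}^Ld\big(q_{n(s_j+t)},K\cap B\big)\,dt\to0\qquad(L>0),\tag{9}$$
since the integrands then tend to zero almost everywhere along a subsequence.

Let $I_j=\{n(s_j-L),\dots,n(s_j+L)\}$, and consider the measures
$$\mu_j=\sum_{n\in I_j}a_n\delta_{(q_n,q_{n+1})}$$
on $B\times B$. Their masses tend to $2L$. Let $\mu$ be any weak-* subsequential limit. By (4), its two marginals are the same measure $\nu$. To obtain (9), we show that $\nu$ is concentrated on $K$.

The numbers $\Delta_n=\|q_n\|^2-\|q_{n+1}\|^2$ telescope and satisfy $\Delta_n\ge-O(a_n)$. So $\sum_{I_j}|\Delta_n|$ is bounded, and $\sum_{I_j}a_n|\Delta_n|\to0$. For $p\in H_1$, the function
$$\Psi_p(x,y)=\|Tp\|^2-2\langle y,Tp\rangle-\|p\|^2+2\langle x,p\rangle$$
is weakly continuous, and
$$\Psi_p(q_n,q_{n+1})=\|q_{n+1}-Tp\|^2-\|q_n-p\|^2+\Delta_n\le\Delta_n+O(a_n).$$
Hence $\int\max(\Psi_p,0)\,d\mu=0$. So $\Psi_p\le0$ on the support of $\mu$, for every $p$. At a point $(x,y)$ of the support, the choice $p=x$ gives
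$$\|Tx-y\|^2\le\|y\|^2-\|x\|^2.$$
The right side has integral zero. Thus $y=Tx$ for $\mu$-almost every $(x,y)$, and $\nu$ is $T$-invariant.

By separability, the norm support of $\nu$ has full measure. Let $x$ belong to it, and let $O$ be the open $\varepsilon$-ball about $x$. By invariance and nonexpansiveness, the $\varepsilon$-ball about each $T^nx$ has measure at least $\nu(O)>0$. Only finitely many of these balls can be pairwise disjoint, so the orbit of $x$ is totally bounded. By Poincaré's recurrence theorem, some point of $O$ returns to $O$ infinitely often. Hence $\liminf_n\|T^nx-x\|\le2\varepsilon$ for every $\varepsilon$, and $x\in K$. ∎

**Lemma 3.3** Let $\{u_n\}$ be relatively compact, and let
$$q_{n+1}=T\big((1-a_n)q_n+a_nu_n\big).\tag{10}$$
Put $X(t)=U^{-n(t)}Pq_{n(t)}$ and $W(t)=U^{-n(t)}Pu_{n(t)}$.

(a) The sequence $\{q_n\}$ is relatively compact, and $\operatorname{dist}(q_n,K)\to0$.

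(b) Every sequence $s_j\to\infty$ has a subsequence along which $W(s_j+\cdot)\rightharpoonup w$ in $L^2_{\rm loc}(\mathbb R;E)$ and $X(s_j+\cdot)\to\zeta$ locally uniformly, where $\zeta$ is a bounded solution of $\dot\zeta\in w-\zeta-N_K(\zeta)$.

Proof. By induction, $\|q_n\|\le R:=\max(\|q_0\|,\sup_n\|u_n\|)$. For $k\in K$ put
$$h_k(t)=\|q_{n(t)}-U^{n(t)}k\|^2=h_0(t)-2\langle X(t),k\rangle+\|k\|^2.$$
Since $U^{n+1}k=TU^nk$, we have
$$h_k(t_{n+1})\le h_k(t_n)+2a_n\langle u_n-q_n,q_n-U^nk\rangle+4R^2a_n^2.\tag{11}$$
With all functions evaluated at $t_n$, the inner product equals
$$\langle(I-P)u_n,q_n\rangle+\langle W,X-k\rangle+\langle X,k\rangle-h_0.\tag{12}$$

*Weak limits.* By (11), $h_k(t)-C_kt_{n(t)}$ is nonincreasing for some constant $C_k$. Choose a countable set $K_0\subset K$ that contains $0$ and whose closed span contains the range of $X$. By Helly's selection theorem, we may assume that $h_k(s_j+\cdot)$ converges pointwise on $\mathbb R$ for all $k\in K_0$. Then, for every $t$,
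$$X(s_j+t)\rightharpoonup\zeta(t),\qquad h_0(s_j+t)\to\|\zeta(t)\|^2+\rho(t),$$
with measurable $\zeta,\rho$ satisfying $\|\zeta\|\le R$ and $0\le\rho\le R^2$. It follows that
$$h_k(s_j+t)\to\|\zeta(t)-k\|^2+\rho(t)\qquad\text{for every }k\in K.$$
We may also assume that $W(s_j+\cdot)\rightharpoonup w$, with $\|w\|\le R$, and that the conclusion of Lemma 3.2 holds for all $t$ in a set $\Theta$ of full measure.

The inner product of a weakly null sequence with a relatively compact sequence tends to zero. We use this fact three times, writing $n=n(s_j+t)$.

- For $t\in\Theta$, we have $\langle(I-P)u_n,q_n\rangle=\langle(I-P)u_n,q_n-k_j\rangle\to0$.
- For $t\in\Theta$ and $y\in E$, we have $\langle X(s_j+t)-U^{-n}k_j,y\rangle=\langle q_n-k_j,U^ny\rangle\to0$. Since $K$ is weakly closed, $\zeta(t)\in K$.
- For every $t$, we have $\langle W(s_j+t),X(s_j+t)-\zeta(t)\rangle\to0$.

Now sum (11) from $n(s_j+s)$ to $n(s_j+t)-1$. Using (12) and dominated convergence, we obtain for all $s<t$ and $k\in K$
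$$\|\zeta(t)-k\|^2+\rho(t)\le\|\zeta(s)-k\|^2+\rho(s)+2\int_s^t\big(\langle w-\zeta,\zeta-k\rangle-\rho\big)\,dr.\tag{13}$$

*The defect $\rho$ vanishes.* For $s\in\Theta$ we may take $k=\zeta(s)$, which gives
$$\|\zeta(t)-\zeta(s)\|^2+\rho(t)+2\int_s^t\rho\,dr\le\rho(s)+4R\int_s^t\|\zeta(r)-\zeta(s)\|\,dr.\tag{14}$$
With $m(t)=\rho(t)-8R^2t$, this implies
$$\|\zeta(t)-\zeta(s)\|^2\le m(s)-m(t)\qquad(s\in\Theta,\ t>s).\tag{15}$$
In particular, $m$ is nonincreasing on $\Theta$. Let $s=r_0<\dots<r_N=t$ be a partition by points of $\Theta$, with mesh at most $\delta$. By (15) and the Cauchy–Schwarz inequality,
$$\sum_i\int_{r_i}^{r_{i+1}}\|\zeta(r)-\zeta(r_i)\|\,dr\le\sum_i(r_{i+1}-r_i)\sqrt{m(r_i)-m(r_{i+1})}\le\sqrt{\delta(t-s)(m(s)-m(t))}.$$
Summing (14) over the partition and letting $\delta\to0$, we find
$$\rho(t)+2\int_s^t\rho\,dr\le\rho(s)\qquad(s<t\text{ in }\Theta).$$
So $\rho$ is nonincreasing on $\Theta$, and $(1+2(t-s))\rho(t)\le R^2$. Letting $s\to-\infty$ shows that $\rho=0$ on $\Theta$.

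For arbitrary $t$, let $s\uparrow t$ through $\Theta$ in (15). This gives $\rho(t)=0$ and $\zeta(t)\in K$. Hence (14) and (15) hold for all $s$, and $\zeta$ is uniformly continuous. Now (13) says that $\zeta$ solves the inclusion in (b).

*Strong convergence.* Since $\rho=0$, we have $h_{\zeta(t)}(s_j+t)\to0$ for every $t$. By (11),
$$\limsup_j\ \sup_{t\le r\le t+\delta}h_{\zeta(t)}(s_j+r)\le12R^2\delta.$$
As $\|X-k\|^2\le h_k$ and $\zeta$ is uniformly continuous, $X(s_j+\cdot)\to\zeta$ locally uniformly. This proves (b).

Finally, take $s_j=t_{n_j}$ for any $n_j\to\infty$. Along a subsequence, $q_{n_j}-U^{n_j}\zeta(0)\to0$. The orbit of $\zeta(0)$ is a relatively compact subset of $K$, so (a) follows. ∎

**Lemma 3.4** Let $\eta:[0,\infty)\to E$ have relatively compact range. Suppose that $s_j\to\infty$ and that $\eta(s_j+\cdot)$ converges locally uniformly to a continuous $\zeta$. Then the functions $t\mapsto\Phi_n(\eta(t_n))$, where $n=n(s_j+t)$, converge weakly in $L^2_{\rm loc}$ to $\bar F(\zeta)$.

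Proof. These functions are uniformly bounded, and $\eta(t_{n(s_j+t)})\to\zeta(t)$ locally uniformly. Approximate $\zeta$ by step functions with values in its range, and use the equicontinuity of the $\Phi_n$. It then suffices to show that
$$\int_b^c\Phi_{n(s_j+t)}(x)\,dt\to(c-b)\bar F(x)$$
for fixed $x\in E$ and $b<c$.

The integral is $\sum a_n\Phi_n(x)+o(1)$, where $n$ runs from $n(s_j+b)$ to $n(s_j+c)$. By (4), replacing $\Phi_n$ by $\Phi_{n+l}$ for a fixed $l$ changes this sum by $o(1)$. Average over $0\le l<N$, let $j\to\infty$, and then let $N\to\infty$, using the uniformity in (7). ∎

We can now state the algorithm. It is (2) with errors allowed.

**Algorithm 3.1** Choose $x_0\in H_1$, and let $e_n\in H_1$ satisfy $\|e_n\|\to0$. Define
$$\begin{cases}y_n=J_1\big(a_n\xi f(x_n)+(I-a_nD)Sx_n+a_ne_n\big),\\ x_{n+1}=J_1\big(y_n+\tau A^*(J_2-I)Ay_n\big).\end{cases}\tag{16}$$
We call any such sequence $\{x_n\}$ a *run*. The steps $\{a_n\}$ are fixed, while $x_0$ and $\{e_n\}$ may vary.

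**Theorem 3.1** Let the assumptions of Section II hold.

(a) Every run is relatively compact and satisfies $\operatorname{dist}(x_n,K)\to0$ and $x_{n+1}-Sx_n\to0$. Moreover, there is a pseudotrajectory $\eta$ of (8) such that
$$\|x_{n+1}-U^n\eta(t_n)\|\to0.\tag{17}$$

(b) Conversely, for every pseudotrajectory $\eta$ and every $x_0$, some run starting at $x_0$ satisfies (17).

Proof. Steps 1–4 prove (a), and Step 5 proves (b). Put $q_n=Sx_n$. For any $\kappa>0$, we can write (16) as
$$x_{n+1}=V\big((1-\kappa a_n)q_n+\kappa a_nu_n\big),\qquad u_n=\Big(I-\frac D\kappa\Big)q_n+\frac{\xi f(x_n)+e_n}{\kappa}.\tag{18}$$
If $L_D$ is a Lipschitz constant of $D$, then $I-D/\kappa$ has Lipschitz constant
$$\ell_\kappa\le\sqrt{1-2\bar\gamma/\kappa+L_D^2/\kappa^2}\le1-\bar\gamma/\kappa+L_D^2/(2\kappa^2).$$
Thus, for each $\theta'<\bar\gamma$, we have $\ell_\kappa+\theta'/\kappa<1$ when $\kappa$ is large.

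Step 1. *The run is bounded.* Choose $\kappa$ with $\sigma=\ell_\kappa+\theta/\kappa<1$. By (F1), $\|u_n\|\le\sigma\|x_n\|+c$ for some $c$. Once $\kappa a_n<1$,
$$\|x_{n+1}\|\le\big(1-\kappa a_n(1-\sigma)\big)\|x_n\|+\kappa a_nc\le\max\Big(\|x_n\|,\frac c{1-\sigma}\Big).$$

Step 2. *The run is relatively compact.* Suppose that $r=\chi\{x_n\}>0$. Since $q_n=Sx_n$ and $x_{n+1}-Vq_n\to0$, we also have $\chi\{q_n\}=r$. By (F2), $\xi\chi\{f(x_n)\}=\theta'r$ with $\theta'<\bar\gamma$. Choose $\kappa$ so large that
$$\chi\{u_n\}\le(\ell_\kappa+\theta'/\kappa)r<r.$$
There are then $r'<r$ and a sequence $\{u_n'\}$ taking finitely many values with $\|u_n-u_n'\|\le r'$.

Fix $n_0$ with $\kappa a_n<1$ for $n\ge n_0$. Put $q_{n_0}'=q_{n_0}$ and
$$q_{n+1}'=T\big((1-\kappa a_n)q_n'+\kappa a_nu_n'\big).$$
This comparison is in the spirit of Suzuki's reduction of viscosity methods to Halpern's iteration [8]. By (18), $q_n$ obeys the same recursion with $u_n$ in place of $u_n'$. Induction gives $\|q_n-q_n'\|\le r'$. The steps $\{\kappa a_n\}_{n\ge n_0}$ satisfy (i)–(iii), so $\{q_n'\}$ is relatively compact by Lemma 3.3(a). Hence $r=\chi\{q_n\}\le r'$, a contradiction.

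Step 3. *The run approaches $K$.* From now on take $\kappa=1$ in (18). By Step 2, $\{u_n\}$ is relatively compact, and $q_n$ satisfies (10). Lemma 3.3 gives $k_n\in K$ with $q_n-k_n\to0$. Since $Vk_n=k_n$, we get $x_{n+1}-k_n\to0$. Applying $S$ gives $q_{n+1}-Uk_n\to0$. With $X$ as in Lemma 3.3, these relations yield
$$x_{n+1}-q_n\to0,\qquad q_n-U^nX(t_n)\to0,\qquad x_n-U^{n-1}X(t_n)\to0.\tag{19}$$

Step 4. *The function $X$ is a pseudotrajectory.* Its range is relatively compact by Lemma 3.1. By (18), (19) and uniform continuity on compact sets,
$$W(t_n)=X(t_n)-\Phi_n(X(t_n))+o(1).$$
By Lemma 3.4, the limits in Lemma 3.3(b) therefore satisfy $w=\zeta-\bar F(\zeta)$. So $\zeta$ is a trajectory. This proves (a) with $\eta=X$.

Step 5. *Every pseudotrajectory is realized.* Given $\eta$ and $x_0$, define
$$u_n=(I-D)U^n\eta(t_n)+\xi f\big(U^{n-1}\eta(t_n)\big),\qquad x_{n+1}=V\big((1-a_n)Sx_n+a_nu_n\big).$$
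The sequence $\{u_n\}$ is relatively compact, and $q_n=Sx_n$ satisfies (10). Thus (19) holds as in Step 3.

Given $s_j\to\infty$, pass to a subsequence along which $\eta(s_j+\cdot)$ tends to a trajectory $\zeta$, and Lemma 3.3(b) holds with $X(s_j+\cdot)\to\tilde\zeta$. Since $W(t_n)=\eta(t_n)-\Phi_n(\eta(t_n))$, Lemma 3.4 gives $w=\zeta-\bar F(\zeta)$. Both $\zeta$ and $\tilde\zeta$ therefore solve $\dot y\in w-y-N_K(y)$. By (6),
$$\frac d{dt}\|\zeta-\tilde\zeta\|^2\le-2\|\zeta-\tilde\zeta\|^2\quad\text{almost everywhere}.$$
Both functions are bounded on $\mathbb R$, so $\zeta=\tilde\zeta$.

It follows that $X(t_n)-\eta(t_n)\to0$. Hence (19) holds with $\eta$ in place of $X$. This gives (17), and it also shows that
$$e_n:=u_n-(I-D)q_n-\xi f(x_n)\to0.$$
With these errors, $\{x_n\}$ satisfies (16). ∎

Theorem 3.1 leads to the convergence criterion.

**Theorem 3.2** Let the assumptions of Section II hold, and let $z\in H_1$. The following are equivalent.

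(a) Every run of Algorithm 3.1 converges strongly to $z$.

(b) $z\in\Omega$, and every trajectory of (8) is identically equal to $z$.

In that case $z$ solves (3). In particular, (b) implies that the exact iteration (2) converges strongly to $z$ from every initial point.

Proof. Under (b), every pseudotrajectory tends to $z$. Since $Uz=z$, (17) gives (a).

Assume (a). Theorem 3.1(a) gives $z\in K$ and $Sz=z$, so $z\in\Omega$. By Theorem 3.1(b), every pseudotrajectory satisfies $\eta(t_n)\to z$. The limits of its translates are continuous, so they all equal $z$, and $\eta(t)\to z$.

Let $\zeta$ be a trajectory. Concatenate pieces of $\zeta$ whose lengths tend to infinity, in such a way that the jumps at the junctions tend to zero. The result is a pseudotrajectory. Indeed, a late window of fixed length contains at most one junction. The translates therefore subconverge by Lemma 2.2 and the Arzelà–Ascoli theorem. Inequality (5) holds on the window up to a vanishing error, so it passes to the limit. Every such concatenation thus tends to $z$. We apply this three times.

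First, consecutive pieces give $\zeta(t)\to z$ as $t\to+\infty$.

Second, suppose $\zeta(r_i)\to y$ with $r_i\to-\infty$. We may assume $0<r_i-r_{i+1}\to\infty$. Concatenating the pieces on $[r_{i+1},r_i)$ gives $y=z$. By relative compactness, $\zeta(t)\to z$ as $t\to-\infty$.

Third, we may now concatenate the pieces on $[-i,i)$. The result takes each value of $\zeta$ at arbitrarily late times. Hence $\zeta\equiv z$, which proves (b).

Finally, a trajectory exists by Theorem 3.1(a), so the constant $z$ is one. Thus $\langle\bar F(z),x-z\rangle\ge0$ for $x\in K$. If $x\in\Omega$, then $U$ fixes $x$ and $z$, and (7) gives $\langle\bar F(z),x-z\rangle=\langle Fz,x-z\rangle$. ∎

**Corollary 3.1** Suppose that $z\in\Omega$ and $\langle\bar F(x),x-z\rangle>0$ for all $x\in K\setminus\{z\}$. Then every run converges strongly to $z$. This applies, with $z$ the solution of (3), whenever $f$ is $\beta$-Lipschitz and $\xi\beta<\bar\gamma$.

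Proof. Along a trajectory, $\frac d{dt}\|\zeta-z\|^2\le-2\langle\bar F(\zeta),\zeta-z\rangle$. Suppose $\zeta(s)\ne z$. Then $\zeta((-\infty,s])$ lies in a compact subset of $K\setminus\{z\}$, on which the right side is at most a negative constant. Thus $\zeta$ is unbounded as $t\to-\infty$, which is impossible. So Theorem 3.2(b) holds.

A $\beta$-Lipschitz map with $\xi\beta<\bar\gamma$ satisfies (F1) and (F2), and makes $F$ Lipschitz and strongly monotone. Let $z$ solve (3), and let $x\in K$. The mean $\bar x$ of $\{U^nx\}$ lies in $K\cap\operatorname{Fix}U=\Omega$. Since $\|U^nx-z\|=\|x-z\|$ for all $n$, (7) gives
$$\langle\bar F(x),x-z\rangle\ge(\bar\gamma-\xi\beta)\|x-z\|^2+\langle Fz,\bar x-z\rangle\ge(\bar\gamma-\xi\beta)\|x-z\|^2.\qquad∎$$

**Remark 3.2** The last case contains [5, Theorem 3.1]. The necessity in Theorem 3.2 concerns convergence under all errors $e_n\to0$. We do not claim that convergence of the exact iteration alone implies (b).

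## IV. Applications

We turn to nonconvex minimization over $\Omega$, where (3) describes the stationary points and may have many solutions. We assume that $S$ is averaged. This can always be arranged without changing $\Omega$, by using $(I+S)/2$ in the algorithm.

**Theorem 4.1** In addition to the assumptions of Section II, let $S$ be averaged, and let $F=\nabla\varphi$ for a Fréchet differentiable $\varphi:H_1\to\mathbb R$. Let $Z$ be the solution set of (3).

(a) If $\varphi(Z)$ contains no nondegenerate interval, the cluster points of each run form a compact connected subset of $Z$. If $Z$ is countable, each run converges strongly to a point of $Z$.

(b) Suppose that $H_1$ is separable, that $f$ is $C^1$, and that $\chi(f(Y))\le\beta\chi(Y)$ for all bounded $Y$, where $\xi\beta<\bar\gamma$. Let $u$ be a random vector whose coordinates in some orthonormal basis are independent and have densities, for example a nondegenerate Gaussian vector. Replace $\xi f$ by $\xi f+u$ in (3) and (16). Then, almost surely, the solution set $Z(u)$ is countable and every run converges strongly to a point of it.

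Proof. (a) We follow the Lyapunov argument of [13]. Here $K=\Omega$ and $U=I$. By Theorem 3.1, the run is relatively compact and $x_{n+1}-x_n\to0$, so its cluster set is compact and connected. Put $x(t)=x_{n(t)+1}$. By (17), any sequence of translates $x(s_j+\cdot)$ with $s_j\to\infty$ subconverges to a trajectory.

By (6), $\frac d{dt}\varphi(\zeta)=-\|\dot\zeta\|^2$ along a trajectory. So $\varphi\circ\zeta$ is nonincreasing. If it is constant on an interval, then $\zeta$ is constant there, with value in $Z$.

Suppose that $\varphi(x_n)$ does not converge. Choose $c\notin\varphi(Z)$ and $c'$ with
$$\liminf\varphi(x_n)<c<c'<\limsup\varphi(x_n).$$
The increments of $\varphi(x_n)$ tend to zero. Hence there are $s_j\le r_j$ with $s_j\to\infty$ such that
$$\varphi(x(s_j))\to c,\qquad\varphi(x(t))\ge c\ \text{ on }[s_j,r_j],\qquad\varphi(x(r_j))\ge c'.$$
Pass to a subsequence with $x(s_j+\cdot)\to\zeta$. Then $\varphi(\zeta(t))\le\varphi(\zeta(0))=c$ for $t\ge0$, which forces $r_j-s_j\to\infty$. Therefore $\varphi\circ\zeta=c$ on $[0,\infty)$, and $\zeta(0)\in Z$. This contradicts the choice of $c$.

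So $\varphi$ is constant on the cluster set. Each cluster point lies on a trajectory contained in that set, and therefore belongs to $Z$. If $Z$ is countable, then $\varphi(Z)$ contains no nondegenerate interval, and a nonempty connected subset of $Z$ is a single point.

(b) We use a finite-dimensional reduction of the kind introduced by Smale [20]. Fix $p\in\Omega$ and $\varepsilon>0$ with $\xi(\beta+3\varepsilon)<\bar\gamma$. Let $\mathbb B$ be the unit ball. As $r\downarrow0$,
$$f'(p)\mathbb B\subset r^{-1}\big(f(p+r\mathbb B)-f(p)\big)+o(1)\mathbb B.$$
Hence $\chi(f'(p)\mathbb B)\le\beta$. The projection $\Pi$ onto the span of finitely many, but sufficiently many, basis vectors therefore satisfies $\|(I-\Pi)f'(p)\|\le\beta+\varepsilon$. By Young's inequality, there is $c>0$ with
$$\xi\langle f'(p)h,h\rangle\le\xi(\beta+2\varepsilon)\|h\|^2+c\|\Pi h\|^2\qquad(h\in H_1).$$
By continuity of $f'$, the operator $F+c\Pi$ is Lipschitz and strongly monotone on a closed ball $O$ about $p$. So for each $y\in H_1$ there is a unique $x=\Lambda(y)\in\Omega\cap O$ with
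$$\langle Fx+c\Pi x-y,k-x\rangle\ge0\qquad(k\in\Omega\cap O).$$
The map $\Lambda$ is bounded and Lipschitz.

Write $u'=\Pi u$ and $u''=u-u'$. If $x\in Z(u)\cap O$, then $w=u'+c\Pi x$ satisfies $x=\Lambda(w+u'')$ and
$$w-c\Pi\Lambda(w+u'')=u'.\tag{20}$$
For fixed $u''$, the left side is a Lipschitz self-map of the finite-dimensional space $\Pi H_1$, at bounded distance from the identity. By the area formula [21], a Lipschitz map $\mathbb R^m\to\mathbb R^m$ takes almost every value only finitely often on each ball. Thus (20) has finitely many solutions for almost every $u'$.

For integers $N,l\ge1$, the set of $u$ for which (20) has $N$ solutions at mutual distances at least $1/l$ is closed. So the set of $u$ for which it has infinitely many solutions is Borel. By Fubini's theorem this set has probability zero. Hence $Z(u)\cap O$ is almost surely finite.

Countably many such balls cover $\Omega$, so $Z(u)$ is almost surely countable. Now apply (a) to $\varphi-\langle u,\cdot\rangle$. ∎

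For the split feasibility problem, take closed convex sets $C\subset H_1$ and $Q\subset H_2$ with $C\cap A^{-1}Q\neq\emptyset$. Put $B_1=N_C$, $B_2=N_Q$ and $S=I$. Consider the objective
$$\varphi_u(x)=\tfrac12\|x-u\|^2+\psi(Mx),$$
where $M$ is a compact linear operator into a Hilbert space, and $\psi$ is $C^2$ with bounded gradient but need not be convex.

**Algorithm 4.1** Choose $x_0\in H_1$ and define
$$y_n=P_C\big(x_n-a_n\nabla\varphi_u(x_n)\big),\qquad x_{n+1}=P_C\big(y_n+\tau A^*(P_Q-I)Ay_n\big).$$

Take $D=I$, $\xi=1$ and $f=-M^*\nabla\psi(M\,\cdot)$. This $f$ is $C^1$ and has relatively compact range, so Theorem 4.1(b) applies when $H_1$ is separable. For almost every $u$ in the sense of that theorem, and for every $x_0$, Algorithm 4.1 converges strongly to a stationary point of $\varphi_u$ on $C\cap A^{-1}Q$. No constraint qualification is needed.

## V. Examples

The examples below are solved exactly. In each of them $H_1=H_2$, $A=D=I$ and $B_2=0$.

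**Example 5.1** (Convergence without pseudomonotonicity.) On $\mathbb R^2$ let $B_1=N_{[-1,1]^2}$, $S=I$, $\xi=1$ and $f(x)=(c\sin x_2,0)$ with $c\ge3$. Then $K=\Omega=[-1,1]^2$ and $F0=0$. At $x=(1,1)$ we have $\langle Fx,x\rangle=2-c\sin1<0$, so $F$ is not pseudomonotone on $\Omega$.

For a trajectory, (6) with $k=(\zeta_1,0)$ gives $\frac d{dt}\zeta_2^2\le-2\zeta_2^2$. Boundedness on $\mathbb R$ forces $\zeta_2\equiv0$. The choice $k=0$ then gives $\zeta_1\equiv0$ in the same way. By Theorem 3.2, every run converges to $0$.

**Example 5.2** (The averaged operator decides convergence.) On $\mathbb R$ let $B_1=0$, $S=-I$, $\xi=1$ and $f(x)=-c\tanh x$. Then $\Omega=\{0\}$, $K=\mathbb R$ and $U=-I$, and
$$F(x)=x+c\tanh x,\qquad\bar F(x)=x-c\tanh x.$$
If $c\le1$, Corollary 3.1 shows that every run converges to $0$. This includes all $c<-1$, for which $F$ is not monotone. If $c>1$, then $F$ is strongly monotone, but $r=c\tanh r$ has a root $r>0$, and $x_n=(-1)^nr$ is a divergent exact run. So all runs converge precisely when $c\le1$, whereas the contraction hypothesis covers $|c|<1$.

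**Example 5.3** (The inequality in (F2) must be strict.) On $\ell^2(\mathbb Z)$ let $B_1=0$, let $S$ be the shift, and put $\xi=2$ and $f=\frac12SP_{\mathbb B}$. Then (F1) holds, and $\xi\chi(f(Y))\le\bar\gamma\chi(Y)$ with $\bar\gamma=1$. Since $S^nx\rightharpoonup0$ for all $x$, we have $K=\{0\}$, so condition (b) of Theorem 3.2 holds with $z=0$. However, for $\|x_0\|=1$ the exact run is $x_n=S^nx_0$, which has no strongly convergent subsequence.
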